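\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Di}{\Delta_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sr}{sr}

\title{Uncrossing Implies Privacy: Optimal Additive Error for\\ LP-Based Network Design with Private Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network design on a public $n$-vertex graph with private edge weights, under $\rho$-zero-concentrated differential privacy, when one individual can change every weight by $\Di$.
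A minimum spanning tree can be released with additive error $\Oh(n^{3/2}\log(n)\Di/\sqrt\rho)$, but the published proofs follow a greedy algorithm step by step.
The generic method, which publishes all the weights, has error about $n^2$ on dense graphs.

We show that the spanning tree bound has a polyhedral cause.
Consider a public polytope in $\R^m_{\ge0}$ such that, at each of its points, the tight constraints restricted to the nonzero coordinates have rank at most $s$.
We prove that adding noise of scale $\Oh(\Di\sqrt{s/\rho})$ to the objective makes the exact optimum private, however large $m$ is.
The classical uncrossing technique gives $s=\Oh(n)$ for many linear programs.
We thereby obtain the spanning tree error for minimum arborescence, in time $\Oh(m+n\log n)$, and for weighted intersection of rank-$n$ matroids on $\mathrm{poly}(n)$ elements.
For nonnegative weights we get the same additive error, with no loss in the ratio, for LP-based approximation algorithms for degree-bounded spanning trees, Steiner forest, survivable network design with constant requirements, and symmetric and asymmetric traveling salesperson tours that may revisit vertices.
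For $\rho\le n/100$, this additive error is optimal up to a constant factor in the worst case for each of these problems, whatever approximation ratio is allowed.
\end{abstract}

\section{Introduction}

\emph{Network design} asks for a cheap subgraph that meets given connectivity requirements.
Its simplest case is the minimum spanning tree (MST).
Other cases ask for a directed tree, a tree with small degrees, a network that survives link failures, or a tour.
Most of these problems have no exact greedy algorithm, and the standard tool for them is linear programming~\cite{LRS}.

We work in Sealfon's model~\cite{Sealfon}: the graph $G=(V,E)$, with $n$ vertices and $m$ edges, is public, and the weight vector $w\in\R^E$ is private.
Two weight vectors are neighbors if they are within $\Di$ in the $\ell_\infty$ norm.
This is the appropriate relation when each weight is a statistic of the same dataset, such as an average travel time or the estimated dependence between two attributes.
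One record then moves all the weights at once.

Publishing the weights under this relation requires noise of order $\sqrt m$ on each of them.
To publish an MST, noise of order $\sqrt n$ is enough, and on dense graphs this saves a factor of about $\sqrt n$ in the error.
We ask what makes this saving possible, and whether it survives when the greedy algorithm is gone.

\subsection{Previous Work}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Problem} & \textbf{Reference} & \textbf{Ratio} & \textbf{Additive error}\\
\midrule
All problems below & Post-processing~\cite{Sealfon,PR} & as below & $\Oh(n^2\sqrt{\log n})$\\
Minimum spanning tree & \cite{Pinot,PR,PRWZ} & $1$ & $\Oh(n^{3/2}\log n)$\\
\midrule
Minimum arborescence & \textbf{New} & $1$ & $\Oh(n^{3/2}\log n)$\\
Matroid intersection, rank $n$ & \textbf{New} & $1$ & $\Oh(n^{3/2}\log n)$\\
Degree-bounded tree (degrees $+1$) & \textbf{New} & $1$ & $\Oh(n^{3/2}\log n)$\\
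Steiner forest, survivable networks & \textbf{New} & $2$ & $\Oh(n^{3/2}\log n)$\\
Traveling salesperson & \textbf{New} & $3/2$ & $\Oh(n^{3/2}\log n)$\\
Asymmetric traveling salesperson & \textbf{New} & $23$ & $\Oh(n^{3/2}\log n)$\\
\midrule
All problems above & Theorem~\ref{thm:lower} & any & $\Omega(n^{3/2}\log n)$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds under $\rho$-zCDP and the $\ell_\infty$ relation, for $m\le n^2$ and constant connectivity requirements. Errors are in units of $\Di/\sqrt\rho$. Theorem~\ref{thm:design} defines the problems. The lower bound assumes $\rho\le n/100$.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} compares the known and new bounds under zero-concentrated differential privacy (zCDP).
Three approaches have been used for the MST.

\begin{itemize}
\item \emph{Post-processing} publishes a noisy copy of $w$ and optimizes over it~\cite{Sealfon}.
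Hsu, Roth, Roughgarden and Ullman~\cite{HRRU} treat linear programs with a private objective in the same way.
The method applies to every problem, but its noise grows with $\sqrt m$.

\item \emph{In-place} algorithms run a greedy algorithm and make each of its $n-1$ choices privately~\cite{Pinot}.
Pagh and Retschmeier~\cite{PR}, whose paper is our starting point, obtain error $\Oh(n^{3/2}\log(n)\Di/\sqrt\rho)$ in this way, in linear time on dense graphs for fixed $\rho$.

\item \emph{One-shot} algorithms perturb the weights, keep the perturbed weights secret, and publish only the optimum.
This was done for top-$k$ selection in~\cite{DR,QSZ}.
The closest work to ours is by Pagh, Retschmeier, Wu and Zhang~\cite{PRWZ}.
They add the scaled logarithm of an exponential variable to each weight, and show that the resulting MST is distributed like the output of a private version of Kruskal's algorithm.
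Using the top-$k$ lower bound of Steinke and Ullman~\cite{SU}, they also show that the error is optimal up to logarithmic factors.
We use their noise distribution, with an analysis that needs no greedy algorithm.
\end{itemize}

Hlad\'ik and T\v{e}tek~\cite{HT} determine the worst-case MST error under pure differential privacy, and Imola, Pagh and Retschmeier~\cite{IPR} prove lower bounds for the $\ell_1$ relation.
Gupta et al.~\cite{GLMRT} study private approximation algorithms with other sensitive inputs, such as the set of terminals.
Chandra et al.~\cite{CDFZ} perturb the input and publish only the optimum for cut problems under edge privacy.

\subsection{Our Contributions}

Let $P=\{x\in\R^m: x\ge0,\ Ax\ge b\}$.
At a point $x\in P$, consider the submatrix of $A$ whose rows are the tight constraints and whose columns are the nonzero coordinates of $x$.
The \emph{support rank} $\sr(P)$ is the largest rank of such a submatrix.
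It is at most the number of rows of $A$, and it can be $\Oh(n)$ when there are exponentially many rows.
Our main result says that, for optimization, the support rank can take the place of the dimension in the noise scale.
Write $\LP(w)=\min_{x\in P}\ip wx$.

\begin{restatable}{theorem}{thmlp}\label{thm:lp}
Let $P\subseteq\R^m_{\ge0}$ be a public nonempty polytope with $\sr(P)\le s$ and $\|x\|_1\le k$ for all $x\in P$.
Let $\rho>0$ and $\sigma=\Di\sqrt{2(s+1)/\rho}$.
There is a $\rho$-zCDP algorithm that uses $\Oh(m)$ time and one call to any exact linear optimization routine for $P$, and returns a vertex $\tilde x$ of $P$ with
\[
\E\ip w{\tilde x}\le \LP(w)+k\sigma\ln(m+1).
\]
With probability at least $1-\gamma$, it satisfies $\ip w{\tilde x}\le\LP(w)+2k\sigma\ln(2(m+1)/\gamma)$.
\end{restatable}

For example, a linear program with $d$ constraints besides nonnegativity can be solved privately with error $\Oh(k\sqrt d\log(m)\Di/\sqrt\rho)$.
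The number of variables enters only through a logarithm.

Bounding the rank of the tight constraints on the support is what the \emph{uncrossing} technique does~\cite{CFN,Jain,LRS}.
Theorem~\ref{thm:lp} turns each such bound into a privacy guarantee.
It also combines with LP rounding as a black box, so it applies to NP-hard problems.

\begin{restatable}{theorem}{thmdesign}\label{thm:design}
Consider a feasible instance of one of the following problems on a simple graph or digraph with $n$ vertices and $m$ edges.
The weights are nonnegative and private, and the rest of the instance is public.
There is a $\rho$-zCDP algorithm that always returns a solution of the stated kind, and with high probability its weight is at most
\[
\alpha\cdot\OPT+\Oh\big(n^{3/2}\log(n)\Di/\sqrt\rho\big).
\]
\begin{enumerate}
\item[(a)] Minimum arborescence, with $\alpha=1$, in time $\Oh(m+n\log n)$.
The error bound also holds for a minimum common base of two rank-$n$ matroids on $m$ elements, with $\log m$ in place of $\log n$.
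\item[(b)] A spanning tree that exceeds given degree bounds by at most one, with $\alpha=1$.
Here $\OPT$ refers to trees that respect the bounds.
\item[(c)] A subgraph with $r_{uv}$ edge-disjoint paths between each pair $u,v$, with $\alpha=2$.
The additive term is multiplied by $r^{3/2}$, where $r=\max r_{uv}$.
Steiner tree and Steiner forest have $r=1$.
\item[(d)] A closed walk through all vertices of an undirected graph, with $\alpha=3/2$.
\item[(e)] A closed walk through all vertices of the complete digraph, with $\alpha=23$.
Here $\OPT$ refers to Hamiltonian cycles.
\end{enumerate}
\end{restatable}

If the graph is complete and the weights obey the triangle inequality, the walks in (d) and (e) can be shortcut to Hamiltonian cycles at no cost.
The additive term cannot be reduced by accepting a worse ratio or by spending more time.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
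Let $n$ be sufficiently large and $\rho\le n/100$.
For each problem in Theorem~\ref{thm:design} and every $\rho$-zCDP algorithm for it, there is an instance with $\OPT=0$ on which the output has weight $\Omega(n^{3/2}\log(n)\Di/\sqrt\rho)$ with probability at least $1/11$.
\end{restatable}

\paragraph{Technical Overview}
The algorithm perturbs the weights and solves the linear program.
A solver may read all $m$ perturbed weights many times, so we do not follow its execution.
We instead analyze a certificate of optimality, which the algorithm never computes.

Lower the perturbed weights one at a time, each as far as possible without changing the optimal value.
Let $B$ be the set of weights that did not move.
At the end, every edge occurs in some optimal solution.
This confines the lowered vector to a finite union of $s$-dimensional subspaces, and hence $|B|\le s$ almost surely.
Moreover, the certificate depends on the weights outside $B$ only through the fact that each of them exceeds its lowered value.

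The certificate therefore consists of at most $s$ exact observations and many one-sided ones.
For our noise, the logarithm of the probability of a one-sided observation is linear in the rate of the underlying exponential variable.
In the R\'enyi divergence between two neighboring inputs, all these factors combine into the corresponding factors for a third input, and they disappear on integration.
Only the exact observations contribute to the privacy loss.

Both ingredients have precedents.
A small basis that is unaffected by the constraints it satisfies is central to random sampling for linear programs~\cite{Clarkson,GW}.
Likelihoods of the form we use appear for stopping sets and hulls of Poisson processes~\cite{Zuyev,LM}.
What is new is a certificate whose size is bounded by the support rank, and its use to bound R\'enyi divergences of all orders.

\paragraph{Limitations and Broader Impact}
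Our approximation results require a guarantee relative to a linear program of small support rank.
We do not prove an $n^{3/2}$ bound for every problem whose solutions have $\Oh(n)$ edges.
The lower bound is a worst-case statement, and its hard weights are not metric.
We assume exact sampling and arithmetic on real numbers, and privacy covers the output but not the solver's running time.
An implementation would have to address both points.

\section{Preliminaries}

The privacy definitions and standard facts are collected in Appendix~\ref{app:dp}.
Vectors $w,w'\in\R^E$ are \emph{neighboring} if $\|w-w'\|_\infty\le\Di$.
We write $x(S)=\sum_{e\in S}x_e$, and $\supp x$ for the set of nonzero coordinates of $x$.
For a vertex set $S$, $\delta(S)$ is the set of edges leaving $S$.
High probability means $1-n^{-c}$ for any fixed $c$.

\begin{definition}[Support rank]
Let $P\subseteq\R^E_{\ge0}$ be a polyhedron, and let $F(x)$ be the smallest face of $P$ containing $x$. Then
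\[
\sr(P)=\max_{x\in P}\big(|\supp x|-\dim F(x)\big).
\]
\end{definition}

This agrees with the description in the introduction.
If $P=\{x\ge0:Ax\ge b\}$, the affine hull of $F(x)$ is obtained by setting the coordinates outside $\supp x$ to zero and turning the tight rows into equations.
Its dimension is $|\supp x|$ minus the rank of those rows on $\supp x$.
Three consequences are immediate:
\begin{itemize}
\item Every vertex of $P$ has at most $\sr(P)$ nonzero coordinates.
\item Adding $d$ linear equations or inequalities raises the support rank by at most $d$.
\item $\sr(P\cap Q)\le\sr(P)+\sr(Q)$.
\end{itemize}

\paragraph{Log-Exponential Noise}
Let $X_e$ be exponential with mean one, and let $C_e=w_e+\sigma\ln X_e$.
Define the \emph{rate} $\lambda_e=e^{-w_e/\sigma}$.
Then
\begin{equation}\label{eq:noise}
\Pr[C_e>t]=\exp(-\lambda_e e^{t/\sigma}),
\qquad\text{and $C_e$ has density}\quad
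\frac{\lambda_e e^{t/\sigma}}{\sigma}\exp(-\lambda_e e^{t/\sigma}).
\end{equation}
Every positive vector of rates comes from some weight vector.

\section{Private Linear Programs}

\subsection{A Canonical Certificate}

In this subsection and the next, $Q\subseteq\R^I_{\ge0}$ is a nonempty polytope with $0\notin Q$, on which no coordinate is identically zero.
For $c\in\R^I$ let $h(c)=\min_{x\in Q}\ip cx$, and define
\[
Y(c)=\{y\in\R^I:\ y\le c,\ \ \ip yx\ge h(c)\text{ for all }x\in Q\}.
\]
This set is closed and convex, and it contains $c$.
It is also bounded.
Indeed, for each $e$ there is $x\in Q$ with $x_e>0$, and then $y_ex_e\ge h(c)-\sum_{f\ne e}c_fx_f$.

Fix an order on $I$.
Let $y(c)$ be the lexicographically smallest point of $Y(c)$, and let
\[
B(c)=\{e\in I: y_e(c)=c_e\}.
\]
The \emph{certificate} of $c$ is the pair $(B,c_B)$, where $B=B(c)$ and $c_B$ is the restriction of $c$ to $B$.
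All sets and maps defined from these objects below are semialgebraic, and hence measurable.

\begin{lemma}\label{lem:cert}
Let $c\in\R^I$, $y=y(c)$ and $B=B(c)$.
\begin{enumerate}
\item[(i)] A point $x\in Q$ minimizes $c$ if and only if it minimizes $y$ and $\supp x\subseteq B$.
\item[(ii)] If $c'_B=c_B$ and $c'_e>y_e$ for all $e\notin B$, then $y(c')=y$ and $B(c')=B$.
\item[(iii)] The certificate determines $y$, and hence the set of minimizers of $c$.
\item[(iv)] $|B(c)|\le\sr(Q)$ for all $c$ outside a set of Lebesgue measure zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every $x\in Q$ is nonnegative, so $\ip cx\ge\ip yx\ge h(c)$.
In particular $h(y)=h(c)$.
The first inequality is tight exactly when $\supp x\subseteq B$.
The second is tight exactly when $x$ minimizes $y$.

(ii) Since $c'\ge y$, we have $h(c')\ge h(y)=h(c)$.
A minimizer of $c$ is supported in $B$, so it has the same cost under $c'$.
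Thus $h(c')=h(c)$ and $y\in Y(c')$.
The descriptions of $Y(c)$ and $Y(c')$ differ only in the upper bounds on the coordinates outside $B$, and $y$ satisfies these bounds strictly.
Suppose that $z\in Y(c')$ is lexicographically smaller than $y$.
For small $\theta>0$, the point $y+\theta(z-y)$ then lies in $Y(c)$ and is lexicographically smaller than $y$, a contradiction.
So $y(c')=y$, and $B(c')=B$ follows.

(iii) Suppose that $c$ and $c'$ have the same certificate, and let $c''$ be their coordinatewise maximum.
Applying (ii) to $c$ and to $c'$ gives $y(c)=y(c'')=y(c')$.
The claim about minimizers follows from (i).

(iv) Let $F$ be the face of $Q$ on which $y$ is minimized.
Suppose that some coordinate $e$ vanishes on all of $F$.
Lowering $y_e$ slightly leaves the cost of the vertices in $F$ unchanged and keeps the cost of the other vertices above $h(c)$.
This gives a lexicographically smaller point of $Y(c)$, which is impossible.
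So a point in the relative interior of $F$ has support $I$, and therefore $|I|-\dim F\le\sr(Q)$.

Let $L_F$ be the space of vectors $z$ for which $\ip z\cdot$ is constant on $F$.
It contains $y$ and has dimension $|I|-\dim F\le\sr(Q)$.
If $|B|>\sr(Q)$, then $c_B=y_B$ lies in the projection of $L_F$ to $\R^B$, which is a proper subspace.
There are finitely many pairs $(F,B)$, so such vectors $c$ form a null set.
\end{proof}

\subsection{The Distribution of the Certificate}

For a positive vector $\lambda\in\R^I$, let $C$ have independent coordinates distributed as in \eqref{eq:noise}.
Let $p_\lambda$ denote the distribution of the certificate of $C$.

\begin{lemma}\label{lem:renyi}
If $\lambda_e\le\lambda'_e\le e^\eta\lambda_e$ for all $e\in I$, then for every $a>1$,
\[
D_a(p_{\lambda'}\,\|\,p_\lambda)\le a\cdot\sr(Q)\,\eta^2/2.
\]
\end{lemma}

\begin{proof}
We first compute the density.
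For $B\subseteq I$ let $U_B=\{c_B:B(c)=B\}$.
For $t\in U_B$, let $y(B,t)$ be the vector determined by the certificate $(B,t)$, as in Lemma~\ref{lem:cert}(iii).
Note that $y_e(B,t)=t_e$ for $e\in B$.
By Lemma~\ref{lem:cert}(ii),
\[
\{c:B(c)=B\}=\{c:\ c_B\in U_B,\ \ c_e>y_e(B,c_B)\text{ for all }e\notin B\}.
\]
Integrate out the coordinates outside $B$ using \eqref{eq:noise}.
With respect to counting measure on $B$ and Lebesgue measure on $t\in\R^B$, the certificate has density
\begin{equation}\label{eq:density}
p_\lambda(B,t)=\prod_{e\in B}\frac{\lambda_e e^{t_e/\sigma}}{\sigma}\cdot
\exp\Big(-\sum_{e\in I}\lambda_e\,e^{y_e(B,t)/\sigma}\Big)
\qquad\text{for }t\in U_B,
\end{equation}
and density zero elsewhere.
Neither $U_B$ nor $y(B,t)$ depends on $\lambda$.

Now put $\lambda^*=a\lambda'-(a-1)\lambda$.
This vector is positive because $\lambda'\ge\lambda$, so $p_{\lambda^*}$ is a probability density.
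Write $\lambda'_e=\lambda_e\exp(u_e)$ with $u_e\in[0,\eta]$.
The sum in \eqref{eq:density} is linear in the rates, and therefore
\[
p_{\lambda'}(B,t)^a\,p_\lambda(B,t)^{1-a}
=p_{\lambda^*}(B,t)\prod_{e\in B}\frac{(\lambda'_e)^a\lambda_e^{1-a}}{\lambda^*_e}
=p_{\lambda^*}(B,t)\exp\Big(\sum_{e\in B}\psi(u_e)\Big),
\]
where $\psi(u)=au-\ln\big(1+a(e^u-1)\big)$.
We have $\psi(0)=0$, and for $u\ge0$,
\[
\psi'(u)=\frac{a(a-1)(e^u-1)}{1+a(e^u-1)}\le a(a-1)\,\frac{e^u-1}{e^u}\le a(a-1)u.
\]
Hence $\psi(u_e)\le a(a-1)\eta^2/2$.
By Lemma~\ref{lem:cert}(iv), $|B|\le\sr(Q)$ almost surely under $p_{\lambda^*}$.
It follows that
\[
\sum_B\int_{U_B} p_{\lambda'}(B,t)^a\,p_\lambda(B,t)^{1-a}\,dt\le\exp\big(a(a-1)\sr(Q)\,\eta^2/2\big).
\]
Taking logarithms and dividing by $a-1$ proves the lemma.
\end{proof}

\subsection{The Full Algorithm}

Lemma~\ref{lem:renyi} requires all rates to move in the same direction, whereas neighboring weights can move either way.
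To remove this restriction, we add a slack coordinate that gives all feasible points the same coordinate sum.
Shifting all weights by a constant then has no effect on the optimum.
The variable $X_0$ in Algorithm~\ref{alg:lp} supplies the noise for the slack coordinate.

\begin{algorithm}[ht]
\caption{\textsc{Perturb-and-Solve}}\label{alg:lp}
\begin{algorithmic}[1]
\Require Polytope $P\subseteq\R^m_{\ge0}$ with $\sr(P)\le s$, weights $w$, sensitivity $\Di$, privacy parameter $\rho$
\State $\sigma\gets\Di\sqrt{2(s+1)/\rho}$
\State Draw independent exponential variables $X_0,X_1,\dots,X_m$ with mean one
\State $\tilde w_e\gets w_e+\sigma\ln(X_e/X_0)$ for $e=1,\dots,m$
\State \Return a vertex $\tilde x$ of $P$ that minimizes $\ip{\tilde w}x$ \Comment{$\tilde w$ is not released}
\end{algorithmic}
\end{algorithm}

\thmlp*

\begin{proof}
We may assume $k>0$.
For $x\in P$ let $\bar x=(k-\|x\|_1,x)\in\R^{m+1}_{\ge0}$, and let $Q=\{\bar x:x\in P\}$.
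The map $x\mapsto\bar x$ is an affine bijection from $P$ to $Q$, so it preserves the dimensions of faces.
It enlarges supports by at most one, so $\sr(Q)\le s+1$.

Put $\bar w=(0,w)$ and $Z_e=\ln X_e$ for $0\le e\le m$.
For all $x\in P$,
\[
\ip{\bar w+\sigma Z}{\bar x}=\ip{\tilde w}x+k\sigma Z_0 .
\]
Thus Algorithm~\ref{alg:lp} minimizes $\bar w+\sigma Z$ over $Q$.
This vector has a density, so the minimizer is almost surely unique and does not depend on the solver.

\textbf{Privacy.}
Coordinates that vanish on all of $Q$ affect neither the output nor the support rank, so we delete them.
Let $w$ and $w'$ be neighbors.
Every point of $Q$ has coordinate sum $k$, so $\bar w'$ and $\bar w'-\Di\mathbf 1$ lead to the same output distribution.
Let $\lambda$ be the rates of $\bar w$, and let $\lambda'$ be the rates of $\bar w'-\Di\mathbf 1$.
Then
\[
\ln(\lambda'_e/\lambda_e)=(\bar w_e-\bar w'_e+\Di)/\sigma\in[0,2\Di/\sigma].
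\]
By Lemma~\ref{lem:cert}(iii), the output is almost surely a fixed function of the certificate.
Write $\mathcal M$ for the algorithm.
Post-processing and Lemma~\ref{lem:renyi} give, for every $a>1$,
\[
D_a\big(\mathcal M(w')\,\|\,\mathcal M(w)\big)\le D_a(p_{\lambda'}\,\|\,p_\lambda)\le a(s+1)\cdot\frac{2\Di^2}{\sigma^2}=a\rho .
\]
This holds for every ordered pair of neighbors, so $\mathcal M$ is $\rho$-zCDP.

\textbf{Utility.}
Let $q^*$ be a fixed minimizer of $\bar w$ over $Q$, and let $\tilde q$ be the point of $Q$ corresponding to $\tilde x$.
The optimality of $\tilde q$ for the perturbed weights gives
\[
\ip w{\tilde x}-\LP(w)\le\sigma\ip Z{q^*-\tilde q}\le\sigma\Big(\ip Z{q^*}-k\min_eZ_e\Big).
\]
The minimum of the $X_e$ is distributed as $X_0/(m+1)$.
So $\E\min_eZ_e=\E Z_0-\ln(m+1)$, while $\E\ip Z{q^*}=k\,\E Z_0$.
This proves the bound in expectation.

For $t\ge0$ we have $\Pr[|Z_e|>t]\le 2e^{-t}$.
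With probability at least $1-\gamma$, all $|Z_e|$ are therefore at most $\ln(2(m+1)/\gamma)$.
This proves the second bound.

\textbf{Running Time.}
Apart from the call to the solver, the algorithm spends constant time on each coordinate.
\end{proof}

\section{Privately Designing Networks}

\subsection{Rounding the Private Solution}

A rounding algorithm needs weights, and $\tilde w$ cannot be given to it.
However, $\tilde x$ has at most $s$ nonzero coordinates.
We can afford to measure these weights again and to round within the support.

An \emph{$\alpha$-rounding} for $P$ is an algorithm that takes $x\in P$ and nonnegative weights $\hat w$ on $\supp x$.
It returns a solution $z\ge0$ to the underlying problem with $\supp z\subseteq\supp x$ and $\ip{\hat w}z\le\alpha\ip{\hat w}x$.

\begin{lemma}\label{lem:round}
Let $P$, $k$ and $s$ be as in Theorem~\ref{thm:lp}, with $s\ge1$, and suppose that $P$ has an $\alpha$-rounding.
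There is a $\rho$-zCDP algorithm that calls the solver and the rounding once each and always returns a solution $z$.
For $w\ge0$, with probability at least $1-\gamma$,
\[
\ip wz\le\alpha\cdot\LP(w)+\Oh\big(\alpha k\sqrt s\,\log(2m/\gamma)\,\Di/\sqrt\rho\big).
\]
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:lp} with privacy parameter $\rho/2$, and let $H=\supp\tilde x$.
Since $\tilde x$ is a vertex, $|H|\le s$.
Put $\tau=\Di\sqrt{s/\rho}$ and $b=\tau\sqrt{2\ln(4m/\gamma)}$.
For each $e\in H$, draw an independent Gaussian $N_e$ with mean zero and variance $\tau^2$, and set
\[
\hat w_e=\max\{0,\ w_e+N_e+b\}.
\]
Return the rounding of $\tilde x$ with the weights $\hat w$.

\textbf{Privacy.}
For a given $H$, the vector $w_H$ has $\ell_2$ sensitivity at most $\Di\sqrt s$.
The second step is therefore $\rho/2$-zCDP.
Composition and post-processing finish the argument.

\textbf{Utility.}
With probability at least $1-\gamma/2$, all $|N_e|$ are at most $b$.
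In that case $w_e\le\hat w_e\le w_e+2b$ on $H$, and
\[
\ip wz\le\ip{\hat w}z\le\alpha\ip{\hat w}{\tilde x}\le\alpha\big(\ip w{\tilde x}+2bk\big).
\]
Now apply Theorem~\ref{thm:lp} with failure probability $\gamma/2$.
\end{proof}

\subsection{Bounding the Support Rank}

Sets $S,T\subseteq V$ \emph{cross} if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty.
Call a set function $f$ \emph{uncrossable} if every crossing pair satisfies at least one of
\[
f(S)+f(T)\le f(S\cap T)+f(S\cup T),\qquad f(S)+f(T)\le f(S\setminus T)+f(T\setminus S).
\]
For a digraph we require the first inequality.
Constant functions are uncrossable.
In undirected graphs, so is $f(S)=\max_{u\in S,v\notin S}r_{uv}$~\cite{Jain}.

The next lemma is classical~\cite{CFN,Jain,LRS}.
It is often stated only at vertices, and we need it at all points, so Appendix~\ref{app:uncross} gives a proof.

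\begin{restatable}{lemma}{lemuncross}\label{lem:uncross}
\begin{enumerate}
\item[(i)] The base polytope of a matroid of rank $n$ has support rank at most $n$.
\item[(ii)] For a graph or digraph on $n$ vertices and an uncrossable $f$, the polyhedron
\[
P_f=\{x\ge0:\ x(\delta(S))\ge f(S)\text{ for all }\emptyset\ne S\subsetneq V\}
\]
has support rank at most $4n$.
\end{enumerate}
\end{restatable}

\thmdesign*

\begin{proof}
For each problem we give a polytope $P$ with $\LP(w)\le\OPT$, together with bounds $s$ and $k$.
Part (a) then follows from Theorem~\ref{thm:lp}.
For the other parts we also give a rounding and apply Lemma~\ref{lem:round}, using $m\le n^2$.
Each rounding runs a known algorithm on the subgraph $\supp x$.
The point $x$ remains feasible for that algorithm's linear program on this subgraph, so the value of that program is at most $\ip{\hat w}x$.

(a) Let $P$ be the intersection of the two base polytopes.
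By Edmonds' theorem~\cite{Edmonds}, its vertices are the indicator vectors of the common bases.
We have $k=n$, and $s\le2n$ by Lemma~\ref{lem:uncross}(i).
Arborescences are the common bases of the graphic matroid and the partition matroid that allows one arc into each non-root vertex and none into the root.
A minimum arborescence can be found in time $\Oh(m+n\log n)$~\cite{GGST}.

(b) Let $P$ be the spanning tree polytope with the $n$ degree constraints added.
Then $k=n-1$ and $s\le 2n-1$.
The algorithm of Singh and Lau~\cite{SL} finds a spanning tree that exceeds each degree bound by at most one and weighs at most the value of this program.

(c) Let $f(S)=\max_{u\in S,v\notin S}r_{uv}$ and $k=r(n-1)$, and put
\[
P=\{x\in P_f:\ x\le\mathbf 1,\ x(E)\le k\}.
\]
At most $k$ of the constraints $x_e\le1$ are tight at any point of $P$, so $s\le4n+k+1$.
To see that $\LP(w)\le\OPT$, extract $r$ maximal forests one after another from an optimal solution.
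Their union has at most $k$ edges.
In each cut it keeps either all the edges of the solution or at least $r$ of them, so it is still feasible.
Jain's algorithm~\cite{Jain} finds a feasible subgraph whose weight is at most twice the optimum over $\{x\in P_f:x\le\mathbf 1\}$.

(d) Let $P=\{x\in P_f:x(E)\le2n\}$ with $f\equiv2$.
Then $k=2n$ and $s\le4n+1$.
Closed walks through all vertices correspond to connected spanning multigraphs with even degrees.
In an optimal one, fix a spanning tree and delete cycles from the remaining edges until these form a forest.
The result is still connected with even degrees and has at most $2n-2$ edges.
Hence $\LP(w)\le\OPT$.
By Wolsey's analysis of Christofides' algorithm~\cite{Wolsey}, for any $x\in P_f$ a minimum spanning tree weighs at most $\ip{\hat w}x$, and a minimum parity correction weighs at most $\ip{\hat w}x/2$.
Together they form the required walk.

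(e) Let $P$ be $P_f$ with $f\equiv1$, together with the $2n$ equations that fix all in-degrees and out-degrees to one.
It contains every Hamiltonian cycle, and we have $k=n$ and $s\le6n$.
Building on~\cite{STV}, Traub and Vygen~\cite{TV} find, for any fixed $\varepsilon>0$, a closed walk through all vertices whose weight is at most $22+\varepsilon$ times the optimum over the circulations in $P_f$.
Take $\varepsilon=1$.
\end{proof}

\section{A Matching Lower Bound}

As in the selection lower bound of Steinke and Ullman~\cite{SU}, we draw random weights and bound their correlation with the output.
Our weights lie on a ladder with logarithmically many levels, each twice as likely as the one below.
A private algorithm can hardly distinguish adjacent levels, so it must take many edges from the top level.
The optimum uses only the bottom level, which has weight zero.

\begin{lemma}\label{lem:ladder}
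Let $\mathcal M$ be a $\rho$-zCDP algorithm whose output always contains at least $k$ distinct elements of $E$, where $\rho\le k/81$.
Let $\mathcal F$ be a family of subsets of $E$, and let $0<p\le1/4$.
Suppose that keeping each element independently with probability $p$ leaves a member of $\mathcal F$ intact with probability at least $19/20$.
Then there is $w\ge0$ under which some member of $\mathcal F$ has weight zero, while with probability at least $1/11$ the output of $\mathcal M(w)$ has weight at least
\[
\frac{k^{3/2}\log_2(1/p)\,\Di}{432\sqrt\rho}.
\]
\end{lemma}

\begin{proof}
Set $L=\lfloor\log_2(1/p)\rfloor-1$ and $R=\lfloor\sqrt{k/\rho}/9\rfloor$.
Both are positive integers, with $L\ge\log_2(1/p)/3$ and $R\ge\sqrt{k/\rho}/18$.
Draw independent levels $J_e\in\{0,\dots,L\}$ with
\[
\Pr[J_e=j]=\frac{2^j}{2^{L+1}-1},
\]
and let $w(J)=R\Di J$.
Since $\Pr[J_e=0]\ge p$, some member of $\mathcal F$ has weight zero with probability at least $19/20$.

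Let $S$ consist of the first $k$ distinct elements of the output, in a fixed order of $E$.
Let $q_j$ be the expected fraction of $S$ at level $j$ when the input is $w(J)$.
We will show that $q_L\ge1/4$.

Fix a parity $\pi\in\{0,1\}$.
Group the levels into the pairs $\{j,j+1\}$ with $j\equiv\pi\pmod 2$ and $0\le j<L$, and leave any remaining levels as singletons.
For each pair set $g(j)=2$ and $g(j+1)=-1$, and set $g=0$ on singletons.
Conditioned on the group of $J_e$, the variable $g(J_e)$ has mean zero.
Obtain $J'$ by resampling each level independently, conditioned on its group.
Then $\|w(J)-w(J')\|_\infty\le R\Di$.

Let $\mu$ be the law of $(J,J',S)$ when $\mathcal M$ is run on $w(J)$, and let $\nu$ be its law when $\mathcal M$ is run on $w(J')$.
Group privacy gives $\mathrm{KL}(\mu\|\nu)\le\rho R^2$.
Put $\Gamma=\sum_{e\in S}g(J_e)$.
Under $\nu$, conditioned on $J'$ and $S$, the $k$ terms of $\Gamma$ are independent, have mean zero and lie in $[-1,2]$.
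Hoeffding's lemma gives $\E_\nu e^{\theta\Gamma}\le e^{9\theta^2k/8}$.
By the Donsker--Varadhan inequality, for every $\theta>0$,
\[
\theta\,\E_\mu\Gamma\le\mathrm{KL}(\mu\|\nu)+\ln\E_\nu e^{\theta\Gamma}\le\rho R^2+9\theta^2k/8 .
\]
The best choice of $\theta$ yields $\E_\mu\Gamma\le3R\sqrt{k\rho/2}\le k/4$.
Dividing by $k$ and adding the bounds for the two parities, we get
\[
\frac12\ge\sum_{j=0}^{L-1}(2q_j-q_{j+1})=1+q_0-2q_L .
\]
Thus $q_L\ge1/4$.

The fraction of $S$ at level $L$ lies in $[0,1]$ and has mean at least $1/4$.
It is therefore at least $1/8$ with probability at least $1/7$.
With probability at least $1/7-1/20>1/11$, this happens and some member of $\mathcal F$ has weight zero.
By averaging, there is a value of $J$ with a member of weight zero for which the output weighs at least $kLR\Di/8$ with probability at least $1/11$.
\end{proof}

\thmlower*

\begin{proof}
Take the complete graph or digraph, with all degree bounds equal to two in (b) and all requirements equal to one in (c).
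For matroid intersection use the arborescence instance.
Every admissible output has at least $n-1$ distinct edges, and a Hamiltonian cycle of weight zero implies $\OPT=0$.
A random graph or digraph with edge probability $p=n^{-1/2}$ is Hamiltonian with probability tending to one~\cite{AV}.
Apply Lemma~\ref{lem:ladder} with $k=n-1$ and with $\mathcal F$ the family of Hamiltonian cycles.
\end{proof}

The lemma also shows that the expected error in Theorem~\ref{thm:lp} is optimal up to a constant factor when $m=sq$ for an integer $q\ge\max\{s,64\}$, and $\rho\le s/81$.
Let $P$ be the product of $s$ probability simplices with $q$ coordinates each, so that $\sr(P)\le s$.
From a private point of $P$, sample one coordinate in each simplex.
This preserves privacy and the expected weight.
Lemma~\ref{lem:ladder} applies with $p=q^{-1/2}$, because $se^{-\sqrt q}\le1/20$.
Scaling $P$ by $k/s$ gives expected error $\Omega(k\sqrt s\log(m)\Di/\sqrt\rho)$.

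\section{Conclusion and Open Problems}

The error $n^{3/2}\log n$ for private spanning trees does not depend on the greedy algorithm.
It is enough that feasible points have total mass $\Oh(n)$ and that the tight constraints have rank $\Oh(n)$ on the support.
Uncrossing provides the rank bound for many network design problems.
For those in Theorem~\ref{thm:design}, with constant requirements, existing solvers and rounding algorithms attain the optimal worst-case additive error without modification.

Support rank is a sufficient condition, and we do not claim that it is necessary.
Does every family of $n$-edge solutions admit ratio one and additive error $n^{3/2}\,\mathrm{polylog}(n)$ under zCDP for constant $\rho$, if running time is ignored?
Hamiltonian cycles are a natural test case.
It would also be interesting to find an analogue of Lemma~\ref{lem:round} for approximation algorithms that have no guarantee relative to a linear program.

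\appendix
\section{Appendix}

\subsection{Differential Privacy}\label{app:dp}

For distributions with densities $p$ and $q$, the R\'enyi divergence of order $a>1$ is
\[
D_a(p\|q)=\frac1{a-1}\ln\int p^aq^{1-a}.
\]
It is at least the Kullback--Leibler divergence $\mathrm{KL}(p\|q)$.
It does not increase when the same randomized map is applied to both distributions (\emph{post-processing}).

\begin{definition}[\cite{BS}]
An algorithm $\mathcal M$ is $\rho$-zCDP if $D_a(\mathcal M(w)\|\mathcal M(w'))\le a\rho$ for all neighboring $w,w'$ and all $a>1$.
\end{definition}

\begin{lemma}[\cite{BS}]
\begin{enumerate}
\item[(i)] The adaptive composition of a $\rho_1$-zCDP and a $\rho_2$-zCDP algorithm is $(\rho_1+\rho_2)$-zCDP.
\item[(ii)] Adding independent Gaussian noise of variance $\tau^2$ to each coordinate of a function with $\ell_2$ sensitivity $\Delta_2$ is $\Delta_2^2/(2\tau^2)$-zCDP.
\item[(iii)] If $\mathcal M$ is $\rho$-zCDP and $w,w'$ are joined by $R$ neighboring steps, then $D_a(\mathcal M(w)\|\mathcal M(w'))\le a\rho R^2$ for all $a>1$ (\emph{group privacy}).
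\item[(iv)] A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
\end{enumerate}
\end{lemma}

\subsection{Uncrossing}\label{app:uncross}

Let $\mathcal T$ be a family of subsets of a finite set $U$, with a vector $v_S$ for each $S\in\mathcal T$.
Put $\phi(S)=|S|\cdot|U\setminus S|$.
Call a pair of distinct sets $S,T\in\mathcal T$ \emph{reducible} if there are $S',T'\in\mathcal T$ with
\[
v_{S'}+v_{T'}=v_S+v_T\qquad\text{and}\qquad\phi(S')+\phi(T')<\phi(S)+\phi(T).
\]
Replacing $S,T$ by $S\cap T,S\cup T$ lowers the sum of $\phi$ by $2|S\setminus T|\cdot|T\setminus S|$.
Replacing them by $S\setminus T,T\setminus S$ lowers it by $2|S\cap T|\cdot|U\setminus(S\cup T)|$.

\begin{lemma}\label{lem:span}
There is a subfamily of $\mathcal T$ without a reducible pair whose vectors span all $v_S$, $S\in\mathcal T$.
\end{lemma}

\begin{proof}
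Start from any multiset of members of $\mathcal T$, and replace reducible pairs for as long as possible.
The sum of the vectors stays the same.
The sum of $\phi$ is a nonnegative integer that decreases, so the process ends.
Hence, for every vector $\mu\in\R^{\mathcal T}$ of nonnegative integers, $\sum_S\mu_Sv_S$ lies in the span of some subfamily without a reducible pair.

For a fixed subfamily, the vectors $\mu\in\R^{\mathcal T}$ for which $\sum_S\mu_Sv_S$ lies in its span form a subspace.
Finitely many proper subspaces cannot cover all nonnegative integer vectors, since each contains only finitely many of the points $(1,j,j^2,\dots)$.
So one of these subspaces is all of $\R^{\mathcal T}$.
\end{proof}

\lemuncross*

\begin{proof}
Fix a point $x$ of the polyhedron and let $H=\supp x$.

(i) The base polytope is given by $x\ge0$ and $x(S)\le\operatorname{rank}(S)$ for all $S\subseteq E$, with equality for $S=E$~\cite{Edmonds}.
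If $S$ is tight, then so is $S\cap H$, and the two rows agree on $H$.
It therefore suffices to consider the family $\mathcal T$ of tight subsets of $U=H$, with $v_S$ the indicator vector of $S$.
By submodularity, $\mathcal T$ is closed under union and intersection, so every incomparable pair is reducible.
By Lemma~\ref{lem:span}, the tight rows are spanned by a chain.
Since $x$ is positive on $H$, the nonempty sets of the chain have distinct values $x(S)=\operatorname{rank}(S)\in\{1,\dots,n\}$.
There are thus at most $n$ of them.

(ii) Let $U=V$, let $\mathcal T$ be the family of tight sets, and let $v_S$ be the indicator vector of $\delta(S)\cap H$.
Suppose that $S,T\in\mathcal T$ cross.
Let $(S',T')$ be a pair, either $(S\cap T,S\cup T)$ or $(S\setminus T,T\setminus S)$, given by the uncrossability of $f$.
Checking the possible positions of an edge shows that $v_{S'}+v_{T'}\le v_S+v_T$ in every coordinate.
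Hence
\[
f(S)+f(T)=\ip{v_S+v_T}x\ge\ip{v_{S'}+v_{T'}}x\ge f(S')+f(T')\ge f(S)+f(T).
\]
Equality holds throughout, so $S'$ and $T'$ are tight.
Since $x$ is positive on $H$, we also get $v_{S'}+v_{T'}=v_S+v_T$.
Every crossing pair is therefore reducible.

By Lemma~\ref{lem:span}, the tight rows are spanned by a family with no crossing pair.
Fix a vertex, and complement the sets of this family that contain it.
Any two of the resulting sets are nested or disjoint, so there are at most $2n$ of them.
Each arises from at most two sets of the original family, which thus has at most $4n$ members.
\end{proof}

\end{document}
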